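# The Learning Coefficient of Multi-head Softmax Attention: A Mixture-of-Experts Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient, or real log canonical threshold, governs the Bayesian generalization error and the marginal likelihood of a singular model. It is often estimated numerically for Transformers, but to our knowledge no exact value is known for a softmax attention layer with redundant heads. We compute it for the standard layer with $H$ heads of dimension $r\ge 2$ and embedding dimension $d\ge Hr$. If the data come from a generic layer with $H^*\le H$ heads, then
$$\lambda=H^*r(2d-r)+\tfrac12(H-H^*)\big(dr-\lfloor r^2/4\rfloor\big).$$
The multiplicity is $1$ for even $r$ and $H-H^*+1$ for odd $r$. We also prove that the posterior switches off the redundant heads and recovers the others at the rate $n^{-1/2}$, without a sparsity prior. The proof views attention as a hierarchical mixture of linear experts, reduces the problem to two moments in each Voronoi cell, and controls collisions between heads by a packing argument.

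## 1 Introduction

In a regular model with $p$ parameters, the Bayesian generalization error is asymptotically $p/(2n)$ and the marginal likelihood carries the penalty $(p/2)\log n$. Neural networks are not regular, because many parameters represent the same function. Singular learning theory [2] shows that both laws survive if $p/2$ is replaced by the *learning coefficient* $\lambda$. This number is the input to singular information criteria [10], and estimates of its local version are used to study how attention heads specialize [8, 9].

Exact values are rare. They are known for reduced rank regression [5], for deep linear networks [6], and for special cases of networks with one hidden layer [7]. Switching off the redundant units gives an upper bound [3, 4]. A matching lower bound must account for every way in which units can collide and cancel. In multi-head attention [18], these collisions interact with two low-rank factorizations in each head.

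Nguyen et al. [1] observed that multi-head attention is a hierarchical mixture of experts (HMoE) with *linear* experts. They used Voronoi cells to show that this linearity obstructs parameter recovery. They treat the number of heads as known and do not consider Bayesian learning. We use their representation to compute $\lambda$. Here linearity helps, because it lets us integrate out the experts one head at a time.

**Contributions.**

*1. Two moments per cell.* The regression error controls the total value matrix and one mixed value–score moment in each Voronoi cell (Proposition 1).

*2. The learning coefficient.* We determine $\lambda$ and its multiplicity for any number of redundant heads with $Hr\le d$. This includes the usual design $Hr=d$, and the true value matrices may have any positive rank up to $r$ (Theorem 1).

*3. The posterior prunes heads.* Asymptotically, $H^*$ heads match the true ones and the remaining value matrices vanish, both at the rate $n^{-1/2}$ (Theorem 2).

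**Notation.** Matrix norms are Frobenius norms, and $\operatorname{col}$ denotes the column space. Constants in $\lesssim$ and $\asymp$ may depend on the model, the truth, the prior and a fixed neighborhood, but not on $n,\varepsilon,\delta,\eta$. For integers $s\ge0$ and $0<\varepsilon\le1$, put
$$\psi(s)=ds-\lfloor s^2/4\rfloor,\qquad \Psi_s(\varepsilon)=\varepsilon^{\psi(s)}\,[\log(e/\varepsilon)]^{\,s \bmod 2}.$$
Note that $\psi(s+1)-\psi(s)=d-\lceil s/2\rceil$.

## 2 Related Work

**Learning coefficients.** The closest exact result is that of Aoyagi and Watanabe [5] for one matrix product. The function $\psi$ comes from their formula, and Lemma 1 below is their result with a uniformity statement added. Collisions of nonlinear units lead to Aoyagi's Vandermonde matrix-type singularities [7], for which bounds and special cases are known. Our upper bound on $\lambda$ follows the method of [3]. The new part is the lower bound.

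**Identifiability of attention.** Henry, Marchetti and Kohn [11] study the fibers and dimension of attention networks, and Konda [12] treats deep single-head stacks. Bhattamishra et al. [13] and Kim and Kim [14] recover heads from queries. We borrow from them the device of perturbing a single token. Identifiability describes the set of exact fits, whereas $\lambda$ depends on the volume of approximate fits around it.

**Overfitted mixtures.** Voronoi losses were introduced by Manole and Ho [15] and adapted to attention in [1]. Rousseau and Mengersen [16] showed that suitable priors empty the extra components of a mixture. Theorem 2 is an analogue for attention, where the mixture weights are low-rank matrices that can cancel one another.

## 3 Preliminaries

**Multi-head self-attention.** The parameter is $w=(Q_h,K_h,U_h,O_h)_{h\le H}$, with all matrices in $\mathbb R^{d\times r}$. Head $h$ has *score matrix* $A_h=K_hQ_h^\top$ and *value matrix* $V_h=U_hO_h^\top$. For an input $X\in\mathbb R^{N\times d}$,
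$$f_w(X)=\sum_{h=1}^H\operatorname{softmax}(XA_h^\top X^\top)\,XV_h .$$
The softmax acts on rows, and the factor $r^{-1/2}$ is absorbed in $Q_h$. A causal mask or a residual connection changes none of our arguments.

**Attention as a mixture of experts.** If $x_1,\dots,x_N$ are the rows of $X$, then row $i$ of the output is
$$\sum_{h=1}^H\sum_{j=1}^N\frac{\exp(x_j^\top A_hx_i)}{\sum_l\exp(x_l^\top A_hx_i)}\;x_j^\top V_h .$$
This is the HMoE form of [1], with the value channels summed. It is linear in the matrix-valued mixing measure $\sum_hV_h\delta_{A_h}$.

To describe the first moment of this measure, define the matrix-valued quadratic form
$$(V\odot A)(u)=V^\top uu^\top A,\qquad u\in\mathbb R^d .$$
Its $k$th row is $p\odot A$, where $p$ is the $k$th column of $V$. We give such forms the Euclidean norm of their coefficients. A product of nonzero polynomials is nonzero, so compactness gives
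$$\|V\odot A\|\asymp\|V\|\,\|A\|. \tag{1}$$

**Learning coefficient.** Consider i.i.d. data $Y_i=f^*(X_i)+\xi_i$, where $X_i\sim\mu$ and the noise $\xi_i$ is independent standard Gaussian. Let $\pi$ be a prior on a parameter set $\mathcal W$. Put
$$\rho(w)=\|f_w-f^*\|_{L^2(\mu)},$$
so that the Kullback–Leibler divergence is $\rho(w)^2/2$.

We use the following results of Watanabe [2, Chapters 6 and 7]. Suppose that $f_w(X)$ is analytic in $(w,X)$, $\mu$ has compact support, $\mathcal W$ is a closed ball, and $\pi$ has a smooth positive density. Suppose also that $\rho$ has a zero in $\mathcal W$ and is not identically zero. Then there are $\lambda>0$ and an integer $\theta\ge1$, the *multiplicity*, with
$$\pi\{\rho\le\varepsilon\}\asymp\varepsilon^{2\lambda}[\log(e/\varepsilon)]^{\theta-1}.$$
Moreover:

- **(W1)** The negative log marginal likelihood exceeds the negative log likelihood of the truth by $\lambda\log n-(\theta-1)\log\log n+O_P(1)$.
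- **(W2)** The expected Kullback–Leibler error of the Bayes predictive distribution is $\lambda/n+o(1/n)$.
- **(W3)** The posterior mean of $n\rho^2$ is $O_P(1)$.

## 4 Learning Coefficient of Multi-head Attention

**Problem setup.** The true function $f^*$ is an attention layer with heads $(A_j^*,V_j^*)_{j\le H^*}$, where $0\le H^*\le H$. Write $a_j=\operatorname{rank}A_j^*\le r$ and $v_j=\operatorname{rank}V_j^*\le r$. Let $w^*$ be a parameter obtained from rank factorizations of these matrices by adding zero columns and zero heads.

**Assumptions.**

- **(A.1)** $N\ge3$, and $\mu$ has compact support and a Lebesgue density.
- **(A.2)** $r\ge2$ and $Hr\le d$.
- **(A.3)** $\mathcal W$ is a closed ball with $w^*$ in its interior, and $\pi$ has a smooth positive density.
- **(A.4)** The $A_j^*$ are pairwise distinct and the $V_j^*$ are nonzero.
- **(A.5)** If $H>H^*$, then $a_j=r$ and $\operatorname{col}A_j^*\cap\operatorname{col}V_j^*=\{0\}$ for every $j$.

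Assumptions (A.4) and (A.5) hold for Lebesgue-almost every choice of true weights, because $H>H^*\ge1$ forces $d\ge2r$.

**Voronoi loss.** Fix $w^0\in\mathcal W$ with $\rho(w^0)=0$. Let $C_1,\dots,C_L$ be the distinct matrices among the $A_h^0$ and the $A_j^*$. For $w$ near $w^0$, the Voronoi cell of $C_\ell$ is $\mathcal V_\ell=\{h:A_h^0=C_\ell\}$.

Call the cell *true* if $C_\ell=A_j^*$ for some $j$, and then set $V^*_{(\ell)}=V_j^*$. Otherwise call it *null* and set $V^*_{(\ell)}=0$. Define
$$\mathcal L_\ell(w)=\Big\|\sum_{h\in\mathcal V_\ell}V_h-V^*_{(\ell)}\Big\|+\Big\|\sum_{h\in\mathcal V_\ell}V_h\odot(A_h-C_\ell)\Big\| .$$

**Proposition 1.** *Under (A.1) and (A.4), $\sum_\ell\mathcal L_\ell(w)\lesssim\rho(w)$ in a neighborhood of $w^0$.*

The proof is in Appendix A.1. The sums lie inside the norms, so this loss allows heads to cancel. The main theorem shows that such cancellations occupy little volume. Put
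$$\operatorname{gap}(w)=\min_{g\ne h}\|A_g-A_h\|,\qquad 
\Psi(\varepsilon)=\Psi_r(\varepsilon)^{H-H^*}\prod_{j=1}^{H^*}\Psi_{r+a_j}(\varepsilon)\,\Psi_{r+v_j}(\varepsilon),$$
with $\operatorname{gap}=\infty$ if $H=1$.

**Theorem 1.** *Under (A.1)–(A.5), there is $c>0$ such that, for all $\varepsilon,\eta\in(0,1]$,*
$$\pi\{\rho\le\varepsilon\}\asymp\Psi(\varepsilon), \tag{2}$$
$$\pi\{\rho\le\varepsilon,\ \operatorname{gap}\le\eta\}\lesssim(\eta^c+\varepsilon^c)\,\Psi(\varepsilon). \tag{3}$$
*Consequently,*
$$2\lambda=\sum_{j=1}^{H^*}\big[\psi(r+a_j)+\psi(r+v_j)\big]+(H-H^*)\,\psi(r), \tag{4}$$
$$\theta=1+\#\{j:r+a_j\text{ odd}\}+\#\{j:r+v_j\text{ odd}\}+(H-H^*)(r\bmod2).$$

The proof is in Appendix A.2. Setting $a_j=v_j=r$ gives the formula in the abstract. By (W1) and (W2), the theorem determines the log marginal likelihood up to $O_P(1)$ and the leading term of the Bayesian generalization error.

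## 5 Posterior Behavior of Redundant Heads

The likelihood does not identify individual heads. Two heads with equal scores and opposite values cancel exactly, and a true head can be split among several fitted ones. To measure the distance from the pruned solution, define
$$\mathcal L(w)=\min_{\kappa}\Big\{\sum_{j\le H^*}\big(\|A_{\kappa(j)}-A_j^*\|+\|V_{\kappa(j)}-V_j^*\|\big)+\sum_{j>H^*}\|V_{\kappa(j)}\|\Big\},$$
where $\kappa$ ranges over permutations of the $H$ heads. Let $\pi_n$ denote the posterior.

**Theorem 2.** *Under (A.1)–(A.5), for every sequence $M_n\to\infty$,*
$$\pi_n\{\mathcal L>M_n/\sqrt n\}\to0\quad\text{in probability}.$$

The proof is in Appendix A.3.

### 5.1 Practical implications

*(I.1) A redundant head costs about a quarter of a useful one.* For $r\ll d$, their contributions to $\lambda$ are about $dr/2$ and $2dr$. Counting parameters therefore overstates the penalty for a spare head by a factor of about four. Table 1 evaluates (4) for common sizes.

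| $(d,H,r)$ | Half the parameters of a head | Generic true head | Redundant head |
|---|---|---|---|
| $(512,8,64)$ | 65,536 | 61,440 | 15,872 |
| $(768,12,64)$ | 98,304 | 94,208 | 24,064 |
| $(4096,32,128)$ | 1,048,576 | 1,032,192 | 260,096 |

*Table 1: Contribution of one head to $\lambda$.*

*(I.2) The marginal likelihood selects the number of heads.* The log Bayes factor of the $H^*$-head model against a larger one is $\frac12(H-H^*)\psi(r)\log n+O_P(\log\log n)$.

*(I.3) Pruning needs no sparsity prior.* In a typical posterior sample, $H-H^*$ heads can be deleted with a change of order $n^{-1/2}$ in the output. This is consistent with the observed prunability of heads [17], although our result concerns the posterior and not gradient descent.

## 6 Discussion

The mixture representation reduces the singularities of an attention layer to two moments per cell. For a generic truth, collisions between heads change neither the learning coefficient nor its multiplicity.

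The analysis covers one layer with $r\ge2$ and $Hr\le d$, and its constants are not tracked in the dimension. If (A.5) fails, for example when there are redundant heads and a true score matrix has rank below $r$, we prove only that the right side of (4) is an upper bound on $2\lambda$. We also leave open deep stacks and the gated layers of [1], whose nonlinear experts produce further singularities within each head.

## Appendix A: Proofs of Main Results

### A.1 Proof of Proposition 1

**Step 1 (From the $L^2$ norm to derivatives).** Let $\phi(w)$ be an entry of any fixed derivative of $f_w-f^*$ with respect to $X$, at any fixed input. We claim that $|\phi|\lesssim\rho$ near $w^0$.

Both $\phi$ and $\rho^2$ are analytic. If the claim fails, then $(w^0,0)$ lies in the closure of the semianalytic set $\{(w,t):\rho(w)^2<t\,\phi(w)^2\}$. The curve selection lemma gives an analytic arc $w(s)$ starting at $w^0$, with $\phi(w(s))\neq0$ and $\rho(w(s))=o(|\phi(w(s))|)$ as $s\downarrow0$.

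Write $f_{w(s)}-f^*=s^kg_k+O(s^{k+1})$, locally uniformly in $X$, where $g_k$ is the first nonzero coefficient. It is analytic on $\mathbb R^{N\times d}$, so it is nonzero in $L^2(\mu)$. Thus $\rho(w(s))\asymp s^k$, whereas $\phi(w(s))=O(s^k)$. This is a contradiction.

**Step 2 (Moments of the mixing measure).** Take $x_1=x+tu$ and $x_2=\dots=x_N=x$. The last row of $f_w(X)$ is
$$\sum_h\big(x+t\,\varsigma(t\,u^\top A_hx)\,u\big)^\top V_h,\qquad \varsigma(z)=\frac{e^z}{N-1+e^z}.$$

No Taylor coefficient of $\varsigma$ at $0$ vanishes. Indeed, put $y=e^z/(N-1)$. For $k\ge1$ we have $\varsigma^{(k)}=yP_k(y)/(1+y)^{k+1}$, where $P_1=1$ and
$$P_{k+1}=(1+y)(P_k+yP_k')-(k+1)yP_k .$$
So $P_k$ is an integer polynomial of degree $k-1$ with leading coefficient $\pm1$. It cannot vanish at the non-integer rational $1/(N-1)$.

Define the vector-valued measure
$$\nu_{u,x}=\sum_hV_h^\top u\,\delta_{u^\top A_hx}-\sum_jV_j^{*\top}u\,\delta_{u^\top A_j^*x}.$$
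Applying Step 1 to the coefficient of $t^{k+1}$ gives $\|\int z^k\,d\nu_{u,x}\|\lesssim\rho(w)$ for each fixed $u,x,k$.

The measure has at most $2H$ atoms, all in a bounded interval. By Newton's formula, a fixed smooth function $\chi$ agrees on them with a polynomial of degree below $2H$. Its coefficients are bounded uniformly in the atoms, because divided differences are bounded by derivatives. Hence $\|\int\chi\,d\nu_{u,x}\|\lesssim\rho(w)$.

**Step 3 (Separating the cells).** The pairs $(u,x)$ for which the numbers $z_\ell=u^\top C_\ell x$ are distinct form a dense set. Fix such a pair. Take $\chi$ to vanish near every $z_{\ell'}$ with $\ell'\ne\ell$, and to equal either $1$ or $z-z_\ell$ near $z_\ell$. For $w$ near $w^0$, the two integrals are
$$\Big(\sum_{h\in\mathcal V_\ell}V_h-V^*_{(\ell)}\Big)^\top u\qquad\text{and}\qquad\sum_{h\in\mathcal V_\ell}\big(V_h\odot(A_h-C_\ell)\big)(u)\,x .$$
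These are polynomials in $(u,x)$ of bounded degree. Their values at finitely many such pairs control all their coefficients. ∎

### A.2 Proof of Theorem 1

**Proof overview.** The lower bound in (2) comes from a neighborhood of $w^*$. For the upper bounds, we treat null cells and true cells separately and then multiply. We use four lemmas, proved in Appendix B. "Gaussian" means that the entries are independent standard normal variables.

**Lemma 1.** *(a) For Gaussian $K,Q\in\mathbb R^{d\times r}$ with $d\ge r$,*
$$\mathbb P(\|KQ^\top\|\le\varepsilon)\asymp\mathbb E\det(I+\varepsilon^{-2}K^\top K)^{-d/2}\asymp\Psi_r(\varepsilon).$$
*(b) If $K^0Q^{0\top}$ has rank $a$ and $\mathcal N$ is a sufficiently small neighborhood of $(K^0,Q^0)$, then*
$$\sup_B\ \operatorname{vol}\{(K,Q)\in\mathcal N:\|KQ^\top-B\|\le\varepsilon\}\lesssim\Psi_{r+a}(\varepsilon).$$
*If $K^0$ and $Q^0$ also have rank $a$, the reverse inequality holds at $B=K^0Q^{0\top}$.*

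**Lemma 2.** *Let $\operatorname{off}(V)$ be $V$ with its diagonal set to zero. For Gaussian $U,O\in\mathbb R^{d\times r}$ with $d\ge r+2$, we have $\mathbb P(\|\operatorname{off}(UO^\top)\|\le\varepsilon)\lesssim\Psi_r(\varepsilon)$.*

**Lemma 3.** *Let $L_1,\dots,L_m$ be linear maps into a Euclidean space. Let $\Pi_h$ be the projection onto the orthogonal complement of the ranges of $L_1,\dots,L_{h-1}$. For independent Gaussian $z_h$ and any vector $b$,*
$$\mathbb P\Big(\Big\|\sum_hL_hz_h+b\Big\|\le\varepsilon\Big)\le\mathbf 1\{\|\Pi_{m+1}b\|\le\varepsilon\}\prod_h\mathbb P(\|\Pi_hL_hz_h\|\le\varepsilon).$$

For $D\in\mathbb R^{d\times d}$, define the linear map $\Phi_D(p)=(p,\ p\odot D)$ on $\mathbb R^d$.

**Lemma 4 (Packing).** *Let $D$ be a bounded random matrix with $\sup_B\mathbb P(\|D-B\|\le\delta)\lesssim\delta^\gamma$. Let $\mathcal F$ be a $q$-dimensional subspace of the target space of $\Phi_D$, let $\Pi$ project onto $\mathcal F^\perp$, and put $S=(\Phi_D^\top\Pi\,\Phi_D)^{1/2}$. If $t\ge1$ and $qt<\gamma$, then $\mathbb E(\det S)^{-t}\lesssim1$, uniformly in $\mathcal F$.*

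**Proof of the lower bound in (2).** Near $w^*$,
$$\rho(w)\lesssim\sum_{j\le H^*}\big(\|A_j-A_j^*\|+\|V_j-V_j^*\|\big)+\sum_{h>H^*}\|V_h\| .$$
The terms involve disjoint variables, so Lemma 1(b) gives $\pi\{\rho\le\varepsilon\}\gtrsim\Psi(\varepsilon)$. This part does not use (A.5).

**Proof of the local part.** Fix a zero $w^0$ of $\rho$ and one of its cells. Label the heads of the cell $1,\dots,m$. Volumes below refer to the parameters of these heads, in a small product neighborhood of their values at $w^0$. Put
$$\Psi_{(\ell)}=\begin{cases}\Psi_r^{\,m}&\text{for a null cell},\\ \Psi_{r+a_j}\Psi_{r+v_j}\Psi_r^{\,m-1}&\text{for the cell of }A_j^*.\end{cases}$$
Proposition 1 at $w^0$ gives $\sum_hV_h^0=V^*_{(\ell)}$. In particular, true cells are nonempty. We prove that
$$\operatorname{vol}\{\mathcal L_\ell\le\varepsilon\}\lesssim\Psi_{(\ell)}(\varepsilon), \tag{5}$$
and that, for any two heads $g<g'$ of the cell,
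$$\operatorname{vol}\{\mathcal L_\ell\le\varepsilon,\ \|A_g-A_{g'}\|\le\eta\}\lesssim(\eta^c+\varepsilon^c)\,\Psi_{(\ell)}(\varepsilon). \tag{6}$$

For $m=1$, (5) follows from (1) and Lemma 1(b). Assume from now on that $m\ge2$, so that $d\ge2r$. On a bounded set, Lebesgue measure is dominated by a multiple of Gaussian measure. We may therefore take $(K_h,Q_h)$ uniform on its neighborhood and, whenever convenient, $(U_h,O_h)$ Gaussian.

**Step 1 (Null cells).** Put $D_h=A_h-C_\ell$, and let $o_{hk}$ be row $k$ of $O_h$. Then
$$\mathcal L_\ell^2\ \ge\ \sum_{k=1}^d\Big\|\sum_h\Phi_{D_h}(U_ho_{hk})\Big\|^2 .$$
Condition on all $(D_h,U_h)$ and apply Lemma 3 to $O_1,\dots,O_m$. The conditional probability of $\mathcal L_\ell\le\varepsilon$ is at most
$$\prod_h\mathbb P_{O_h}\big(\|S_hU_hO_h^\top\|\le\varepsilon\big). \tag{7}$$
Here $S_h$ is the matrix of Lemma 4 for $D_h$ and the subspace $\mathcal F_h=\sum_{i<h}\Phi_{D_i}(\operatorname{col}U_i)$. This subspace depends only on earlier heads and has dimension at most $(H-1)r\le d-r$.

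By Lemma 1, $D_h$ satisfies the hypothesis of Lemma 4 with $\gamma=\psi(r)-\frac12$. Since $\gamma>(d-r)r$, there is $t>r$ with $(d-r)t<\gamma$. Thus $\mathbb E(\det S_h)^{-t}\lesssim1$, uniformly in the earlier heads.

The operator norm of $S_h$ is at most a constant $C\ge1$. Hence the density of $S_hU_h$ is at most a constant times $(\det S_h)^{-r}$ times the density of $CU_h$. Lemma 1(a) gives
$$\mathbb P_{U_h,O_h}\big(\|S_hU_hO_h^\top\|\le\varepsilon\big)\lesssim(\det S_h)^{-r}\,\Psi_r(\varepsilon).$$
Integrating (7) over the heads in the order $m,m-1,\dots,1$ proves (5).

In (6), the matrix $D_{g'}$ is also confined to an $\eta$-ball determined by an earlier head. Hölder's inequality gives the extra factor $\eta^{\gamma(1-r/t)}$.

**Step 2 (True cells: removing one head).** Drop the index $j$. By (A.5), $a=r$ and the column spaces of $A^*$ and $V^*$ are independent. Apply one fixed change of basis to all $K_h$ and $U_h$, a second to all $Q_h$, and a third to all $O_h$. This changes norms and volumes by constants, and lets us assume
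$$V^*=\operatorname{diag}(I_v,0),\qquad A^*=\operatorname{diag}(0,I_r).$$
Call the positions $(k,k)$ with $k\le v$ *hidden*. We order the heads according to two cases.

*Case I: some $V_h^0$ has rank at least $v$.* Make it head $1$.

*Case II: every $V_h^0$ has rank below $v$.* At least two of them are nonzero, and we make these heads $1$ and $m$. We may assume that $V_m^0$ has a nonzero entry that is not hidden. Otherwise $V_m^0=\operatorname{diag}(\Lambda,0)$, where $\Lambda$ is a $v\times v$ diagonal matrix that is not scalar. Conjugating the first $v$ coordinates then makes $\Lambda$ non-diagonal, while preserving $V^*$ and $A^*$.

Let $v'=\operatorname{rank}V_1^0\ge1$. The event $\mathcal L_\ell\le\varepsilon$ implies $\|\sum_hV_h-V^*\|\le\varepsilon$ and
$$\Big\|V^*\odot(A_1-A^*)+\sum_{h\ge2}V_h\odot(A_h-A_1)\Big\|\lesssim\varepsilon. \tag{8}$$
Condition (8) does not involve $(U_1,O_1)$. Integrating these variables gives a factor $\Psi_{r+v'}(\varepsilon)$, by Lemma 1(b).

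We next remove $A_1$ from the sum in (8). Every rank-$r$ matrix near $A^*$ is uniquely $A_1=GA^*\Gamma^\top$, where
$$G=\begin{pmatrix}I_{d-r}&\alpha_1\\0&\alpha_2\end{pmatrix},\qquad\Gamma=\begin{pmatrix}I_{d-r}&\beta\\0&I_r\end{pmatrix}$$
are near the identity and depend smoothly on $A_1$. Both families of matrices are closed under inversion. So $A_1\mapsto B=G^{-1}A^*\Gamma^{-\top}$ is a local diffeomorphism of the manifold of rank-$r$ matrices. Also $GV^*=V^*$, since $v\le d-r$.

For $h\ge2$, substitute $K_h=G\tilde K_h$, $U_h=G\tilde U_h$ and $Q_h=\Gamma\tilde Q_h$. The Jacobian is bounded, and the new variables lie in small fixed neighborhoods of the same points. We have the identity
$$\big((GV)\odot(GA\Gamma^\top)\big)(u)=(V\odot A)(G^\top u)\,\Gamma^\top .$$
Dropping the tildes and writing $D_h=A_h-A^*$, condition (8) therefore becomes
$$\Big\|V^*\odot(A^*-B)+\sum_{h\ge2}V_h\odot D_h\Big\|\lesssim\varepsilon. \tag{9}$$
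For fixed heads $2,\dots,m$, (1) confines $B$, and hence $A_1$, to a ball of radius $O(\varepsilon)$. Integrating $(K_1,Q_1)$ gives a factor $\Psi_{2r}(\varepsilon)$.

Let $E_k=\{u:u_k=0\}$ for $k\le v$, and $E_k=\mathbb R^d$ for $k>v$. Row $k$ of the first term in (9) vanishes on $E_k$. Thus (9) has a solution $B$ only on the event
$$\mathcal E=\Big\{\sum_k\Big\|\sum_{h\ge2}\big((V_he_k)\odot D_h\big)\big|_{E_k}\Big\|^2\le C\varepsilon^2\Big\},$$
which involves only heads $2,\dots,m$. We have shown that
$$\operatorname{vol}\{\mathcal L_\ell\le\varepsilon\}\lesssim\Psi_{r+v'}(\varepsilon)\,\Psi_{2r}(\varepsilon)\,\operatorname{vol}\mathcal E. \tag{10}$$

**Step 3 (True cells: transversality).** Let $\mathcal F_{hk}$ be the span of the forms $(p\odot D_i)|_{E_k}$ with $2\le i<h$ and $p\in\operatorname{col}U_i$. Its dimension is at most $d-2r$. For a fixed unit vector $p\in E_k$, we claim that, uniformly in $p$ and in the earlier heads,
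$$\mathbb P_{D_h}\Big(\operatorname{dist}\big((p\odot D_h)|_{E_k},\mathcal F_{hk}\big)\le\delta\Big)\lesssim\delta^{\,\psi(2r)-(d-2r)-r\mathbf 1\{k\le v\}}. \tag{11}$$

To see this, cover the relevant bounded part of $\mathcal F_{hk}$ by $O(\delta^{-(d-2r)})$ balls of radius $\delta$. By (1), applied on $E_k$, each ball determines $D_h$ to within $O(\delta)$, except for row $k$ when $k\le v$. That row of $A_h$ is a bounded linear combination of the last $r$ rows, so it needs a further $O(\delta^{-r})$ balls. Each resulting ball has probability $O(\delta^{\psi(2r)})$ by Lemma 1(b). This proves (11).

Let $\sigma_h$ be the minimum of the distance in (11) over all $k$ and all unit $p\in E_k$, truncated above at $1$. The unit sphere of $E_k$ has dimension $d-2$ for $k\le v$, and $d-1$ otherwise. Taking $\delta$-nets of these spheres gives
$$\mathbb P(\sigma_h\le\delta)\lesssim\delta^\tau,\qquad\tau=\psi(2r)-2d+r+2 .$$
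Since $r\ge2$ and $d\ge2r$,
$$\tau-\psi(r)=(r-2)(d-r-1)+\lfloor r^2/4\rfloor>0 .$$
Therefore, uniformly in the earlier heads,
$$\mathbb E\,\sigma_h^{-t}\lesssim1\quad\text{for some }t>\psi(r). \tag{12}$$

**Step 4 (True cells: integrating the other heads).** Given all $(D_h,U_h)$, the event $\mathcal E$ has the form $\|\sum_{h\ge2}L_hO_h\|\lesssim\varepsilon$ with linear maps $L_h$. In the notation of Lemma 3,
$$\|\Pi_hL_hO_h\|^2=\sum_k\operatorname{dist}\big(((V_he_k)\odot D_h)|_{E_k},\mathcal F_{hk}\big)^2\ \ge\ \sigma_h^2\,\|\operatorname{off}(V_h)\|^2 .$$
The variable $\sigma_h$ does not depend on $(U_h,O_h)$. By Lemma 2,
$$\mathbb P_{U_h,O_h}\big(\|\Pi_hL_hO_h\|\lesssim\varepsilon\big)\lesssim\sigma_h^{-\psi(r)}\,\Psi_r(\varepsilon). \tag{13}$$

*In Case I*, apply Lemma 3 and integrate heads $m,\dots,2$, using (12) and (13). This gives $\operatorname{vol}\mathcal E\lesssim\Psi_r(\varepsilon)^{m-1}$. As $v'\ge v$, (10) proves (5).

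In (6), the matrix $D_{g'}$ lies within $O(\eta)$ of $D_g$, where we set $D_1=0$. Hölder's inequality, (12) and Lemma 1(b) supply a positive power of $\eta$.

*In Case II*, keep head $m$ uniform on its neighborhood. Apply Lemma 3 to heads $2,\dots,m-1$, with $b=L_mO_m$. Since $V_m^0$ has a nonzero entry that is not hidden, there is $k$ for which the projection of $V_me_k$ onto $E_k$ is bounded away from zero.

Conditionally on $V_m$ and the earlier heads, (11) bounds the probability of $\|\Pi_mb\|\lesssim\varepsilon$ by $O(\varepsilon^{\psi(2r)-d+r})$. Integrating the remaining heads as before gives
$$\operatorname{vol}\mathcal E\lesssim\varepsilon^{\psi(2r)-d+r}\,\Psi_r(\varepsilon)^{m-2}.$$
Since $v'\ge1$ and $v\le r$, the resulting exponent in (10) exceeds that of $\Psi_{(\ell)}$ by
$$\psi(r+v')-\psi(r)+\psi(2r)-\psi(r+v)-d+r\ \ge\ r-\lceil r/2\rceil\ \ge\ 1 .$$
So the volume is $O(\varepsilon^{1/2}\Psi_{(\ell)}(\varepsilon))$. This proves both (5) and (6).

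**Proof of the global part.** Cover the compact zero set of $\rho$ by finitely many of the neighborhoods above. Outside their union, $\rho$ is bounded away from zero.

In each neighborhood, Proposition 1 shows that $\rho\le\varepsilon$ implies $\mathcal L_\ell\lesssim\varepsilon$ for all $\ell$. Different cells involve disjoint variables, and $\prod_\ell\Psi_{(\ell)}=\Psi$. Thus (5) gives the upper bound in (2).

For small $\eta$, two score matrices within distance $\eta$ belong to the same cell. Applying (6) to that cell and (5) to the others proves (3). For $\eta$ bounded below, (3) follows from (2). ∎

### A.3 Proof of Theorem 2

Fix $\eta>0$. At a zero of $\rho$ with $\operatorname{gap}\ge\eta$, every cell is a singleton. Proposition 1 and (1) then give $\mathcal L\lesssim\rho$ nearby. By compactness, $\mathcal L\le C_\eta\rho$ on $\{\operatorname{gap}\ge\eta\}$.

Fix also $R\ge1$. For large $n$,
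$$\{\mathcal L>M_n/\sqrt n\}\subset\{\rho>R/\sqrt n\}\cup\mathcal S_n,\qquad\mathcal S_n=\{\rho\le R/\sqrt n,\ \operatorname{gap}\le\eta\}.$$
By (W3) and Markov's inequality, the first set has posterior mass at most $R^{-2}$ times a tight sequence that does not depend on $R$.

For $\mathcal S_n$ we use the prior-mass argument of [20]. Let $Z_n(w)$ be the likelihood ratio of $w$ to the truth, and let $g_w=f_w-f^*$. Then
$$\log Z_n(w)=\sum_i\Big(\langle\xi_i,g_w(X_i)\rangle-\tfrac12\|g_w(X_i)\|^2\Big).$$
Hence $\mathbb E|\log Z_n(w)|\le3/2$ whenever $\rho(w)\le n^{-1/2}$. Jensen's inequality on this set, together with (2), gives
$$\Psi(n^{-1/2})\Big/\int Z_n\,d\pi=O_P(1).$$
On the other hand, (3) gives
$$\mathbb E\int_{\mathcal S_n}Z_n\,d\pi=\pi(\mathcal S_n)\lesssim\big(\eta^c+(R/\sqrt n)^c\big)\,R^{2\lambda}\,\Psi(n^{-1/2}).$$
The posterior mass of $\mathcal S_n$ is $\int_{\mathcal S_n}Z_n\,d\pi\big/\int Z_n\,d\pi$. Letting $n\to\infty$, then $\eta\to0$, and finally $R\to\infty$ completes the proof. ∎

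## Appendix B: Proofs of Auxiliary Results

We use Anderson's inequality [19]: a centered Gaussian vector is at least as likely to lie in a centered ball as in any translate of that ball.

### B.1 Proof of Lemma 1

(a) Let $s_1\le\dots\le s_r$ be the singular values of $K$. Both the conditional probability given $K$ and the determinant expression are comparable to $\prod_i\min(1,\varepsilon/s_i)^d$.

The singular values have density proportional to
$$\prod_is_i^{d-r}e^{-s_i^2/2}\prod_{i<j}(s_j^2-s_i^2)\ \le\ \prod_is_i^{d-r+2i-2}e^{-s_i^2/2}.$$
Integrating over $s_i$ contributes $\varepsilon^{\min(d,\,d-r+2i-1)}$, with a logarithmic factor exactly when $2i-1=r$. The exponents sum to $\psi(r)$.

For the reverse bound, restrict $s_i$ as follows:

- to $[4^i\varepsilon,\,2\cdot4^i\varepsilon]$ if $2i-1<r$;
- to $[4^{r+1}\varepsilon,\,1]$ if $2i-1=r$;
- to $[4^i,\,2\cdot4^i]$ if $2i-1>r$.

For small $\varepsilon$ we then have $s_{i+1}\ge2s_i$, so the density is comparable to its upper bound.

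On this region $K$ is bounded, and restricting $Q$ to a bounded set costs only a constant. By scaling, the same lower bound holds for Lebesgue measure on any neighborhood of the origin.

(b) Write $A=KQ^\top$. After permuting rows, assume that its leading $a\times a$ block $A_{11}$ is invertible. Let $K_1,Q_1$ be the first $a$ rows of $K,Q$, and $K_2,Q_2$ the remaining rows. The Schur complement of $A_{11}$ is
$$K_2\big(I-Q_1^\top A_{11}^{-1}K_1\big)Q_2^\top .$$
The middle factor is a projector of rank $r-a$. Locally it equals $EF^\top$, where $E,F\in\mathbb R^{r\times(r-a)}$ depend smoothly on $(K_1,Q_1)$. The matrices $[Q_1^\top,E]$ and $[K_1^\top,F]$ are invertible, because the kernel and range of a projector are complementary.

The map $(K_1,Q_1)\mapsto A_{11}$ is a submersion. Therefore
$$A_{11},\quad A_{12},\quad A_{21},\quad K'=K_2E,\quad Q'=Q_2F$$
form part of a local coordinate system. Moreover, $A$ corresponds to $(A_{11},A_{12},A_{21},K'Q'^\top)$ in a bi-Lipschitz way.

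The first three blocks contribute $\varepsilon^{a(2d-a)}$. For the last block, apply Anderson's inequality in $Q'$ and then part (a) with dimensions $(d-a,r-a)$. The total exponent is
$$a(2d-a)+(d-a)(r-a)-\lfloor(r-a)^2/4\rfloor=\psi(r+a),$$
and $r-a$ has the parity of $r+a$.

If both factors have rank $a$ at the base point, then $K'=Q'=0$ there. The lower bound follows from part (a). ∎

### B.2 Proof of Lemma 2

Let $U_{-k}$ be $U$ without row $k$. Bound the indicator of $\|Y\|\le\varepsilon$ by $e^{1/2}\exp(-\|Y\|^2/(2\varepsilon^2))$ and integrate over the rows of $O$. The probability is at most
$$e^{1/2}\,\mathbb E\prod_{k=1}^d\det(I+\varepsilon^{-2}U_{-k}^\top U_{-k})^{-1/2}.$$
Let $t_k=\operatorname{dist}(e_k,\operatorname{col}U)$. The matrix determinant lemma gives
$$\det(I+\varepsilon^{-2}U_{-k}^\top U_{-k})\ge t_k^2\,\det(I+\varepsilon^{-2}U^\top U).$$

The subspace $\operatorname{col}U$ is uniformly distributed and independent of $U^\top U$. By Lemma 1(a), it suffices to show that $\mathbb E\prod_kt_k^{-1}<\infty$.

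Represent $(\operatorname{col}U)^\perp$ as $\operatorname{col}Z$, where $Z$ is a Gaussian $d\times(d-r)$ matrix with rows $z_k$. Then
$$t_k^2=z_k^\top(Z^\top Z)^{-1}z_k\ge\|z_k\|^2/\|Z\|^2 .$$
The rows are independent, and $\mathbb E\|z_k\|^{-3/2}<\infty$ because $d-r\ge2$. Hölder's inequality gives $\mathbb E\big[\|Z\|^d\prod_k\|z_k\|^{-1}\big]<\infty$. ∎

### B.3 Proof of Lemma 3

Applying $\Pi_{m+1}$ to the sum gives the indicator. Applying the orthogonal projection $\Pi_h-\Pi_{h+1}$ gives $\|\Pi_hL_hz_h+b_h\|\le\varepsilon$, where $b_h$ depends only on $b$ and $z_{h+1},\dots,z_m$. Integrate $z_1,z_2,\dots,z_m$ in this order, using Anderson's inequality to remove each shift $b_h$. ∎

### B.4 Proof of Lemma 4

Let $R_D$ be the range of $\Phi_D$. The singular values of $\Phi_D$ lie in a fixed interval $[1,C]$, so the case $q=0$ is immediate.

For $q\ge1$, let $s_1\le\dots\le s_q\le1$ be the singular values of the orthogonal projection from $\mathcal F$ to $R_D^\perp$. Let $\zeta_1,\dots,\zeta_q\in\mathcal F$ be corresponding orthonormal singular vectors. Sylvester's determinant identity gives
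$$\det S\ge J:=s_1\cdots s_q .$$

**Step 1 (The ranges are separated).** Suppose that $\|\zeta\|\ge1/2$ and that $\zeta$ is within $\delta$ of both $R_D$ and $R_{D'}$. We claim that $\|D-D'\|\lesssim\delta$.

For $\delta>1/4$ this follows from boundedness. Otherwise, choose $\Phi_D(p)$ and $\Phi_{D'}(p')$ within $\delta$ of $\zeta$. Then
$$\|p\|\gtrsim1,\qquad\|p-p'\|\le2\delta,\qquad\|p\odot D-p'\odot D'\|\le2\delta .$$
Hence $\|p\odot(D-D')\|\lesssim\delta$, and (1) proves the claim.

In particular, a net of the unit sphere of $\mathcal F$ shows that $\mathbb P(s_1\le\delta)\lesssim\delta^{\gamma-q}$. So $J>0$ almost surely.

**Step 2 (Packing).** For dyadic $\delta,\omega\le1$, let $\mathcal D_{\delta,\omega}$ be the set of $D$ with $s_1\in(\delta/2,\delta]$ and $J\in(\omega/2,\omega]$. To each such $D$ attach the box
$$\Big\{\sum_iy_i\zeta_i:\ \tfrac12\le y_1\le1,\ \ |y_i|\le s_1/s_i\ \text{ for }i\ge2\Big\}\subset\mathcal F .$$
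It lies in the ball of radius $\sqrt q$ and has volume comparable to $\delta^q/\omega$. All its points have norm at least $1/2$ and lie within $\sqrt q\,\delta$ of $R_D$.

By Step 1, matrices at distance more than $C\delta$ have disjoint boxes. Hence $\mathcal D_{\delta,\omega}$ is covered by $O(\omega\delta^{-q})$ balls of radius $C\delta$, and
$$\mathbb P(\mathcal D_{\delta,\omega})\lesssim\omega\,\delta^{\gamma-q}.$$

**Step 3 (Summation).** Since $J\ge s_1^q$, only values $\omega\gtrsim\delta^q$ occur. There are $O(\log(e/\delta))$ such dyadic values. As $t\ge1$,
$$\mathbb EJ^{-t}\lesssim\sum_{\delta,\omega}\omega^{1-t}\delta^{\gamma-q}\lesssim\sum_\delta\log(e/\delta)\,\delta^{\gamma-qt}<\infty .$$
None of the constants depends on $\mathcal F$. ∎
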